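# Finite-Sample False Alarm Control Without Detection Loss for Compressed Sensing Radar with Arbitrary Scenes and Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing (CS) radar detectors set their thresholds from a Gaussian model of the recovery error. That model is asymptotic, is tied to particular algorithms, and needs a rotationally invariant matrix or a randomized scene. We show that a radar with randomly selected frequencies can do without these restrictions. Given any recovery network, we construct a sample deletion radar detector (SDRD) that respects the prescribed false alarm rate at every dimension, in every cell, and for every scene obeying a known bound on its spectral peak. The guarantee is asymptotically free. At a fixed compression rate, the error term of SDRD in a typical cell is conditionally Gaussian with a computable covariance, and SDRD attains the operating characteristic of the ideal Gaussian detector. Its mean noise floor is controlled by the error with which the network predicts an unobserved frequency. The peak bound need only be $o(\sqrt N)$ for $N$ cells, and this order is sharp.**

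## I. INTRODUCTION

A CS radar observes fewer samples than it has resolution cells and recovers the scene by a nonlinear algorithm, increasingly a trained network. The error in an empty cell then depends on every target in the scene. A useful detector must nevertheless hold a false alarm rate such as $10^{-6}$, at the actual dimension and in whatever scene it meets. Earlier approaches are of two types.

The first type derives an asymptotic Gaussian law for a specific algorithm. The detectors of [2], [3] do so for Gaussian matrices, and that of [4] uses the replica method for row-orthogonal ones. Zhang et al. [1], our starting point, treat the deep unfolding of vector approximate message passing (VAMP-DU) [5], [6]. They extend state evolution to learned parameters and estimate the error variance with a parameter convergence radar detector (PCRD). Their proof assumes Haar singular vectors, whereas their simulations use partial Fourier matrices. Universality theorems reach Fourier-type matrices after random sign changes [7] or puncturing [8]. These results describe limiting empirical distributions and do not bound the false alarm rate for a given scene at finite dimension.

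The second type bounds the remainder of a debiased estimate. For Fourier sampling the remainder vanishes in sufficiently sparse scenes [9]. Hoppe et al. [10] obtain the closest finite-sample result, which allows any network. It needs calibration scenes with known ground truth, holds on average over their distribution, and uses a Chebyshev radius that grows like $\alpha^{-1/2}$ at level $\alpha$.

Our contributions are as follows. First, we prove a Gaussian law for the error term without state evolution, sparsity or a scene model (Theorem 1). Its covariance may vary with range and need not be circular, and we compute it from the data.

Second, and mainly, we construct a detector that is valid in finite samples for every network and scene (Theorem 2) and asymptotically makes the same decisions as the ideal Gaussian detector (Theorem 3). We specialize it to VAMP-DU (Theorem 4) and show that the peak condition is sharp (Proposition 1).

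Several ingredients have precedents. Leave-one-out adjustment is used in randomized experiments [11], where finite-sample intervals have been derived from concentration inequalities [12], [13]. Finite-sample bounds with Gaussian efficiency are known for independent sums [14]. Our covariance contains a discrete form of the trace correction of Bellec and Zhang [15]; see also [16]. Subsample averaging is known to stabilize arbitrary algorithms [17]. Our basic identity is modeled on those of Jarzynski [18] and Neal [19], and plays the role of Ramer's formula [20]. The new step is a deletion process that gives exact validity and full efficiency together, even though the network's dependence on the samples is not negligible.

Section II formulates the problem. Section III establishes the error distribution. Section IV presents and analyzes SDRD. Section V treats VAMP-DU and the peak condition, and Section VI concludes.

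## II. PROBLEM FORMULATION

Let $F$ be the unitary $N\times N$ Fourier matrix, with columns $a_i$. For a scene $x\in\mathbb C^N$, put
$$z=Fx+n,\qquad n_k\sim\mathcal{CN}(0,2\sigma^2)\ \text{i.i.d.},\qquad \sigma>0 .$$
The radar observes $y=(z_k)_{k\in S}$, where $S$ contains each frequency independently with probability $\delta\in(0,1)$. The scene is deterministic, or random and independent of $(S,n)$. In cell $i$ we test $x_i=0$ against $x_i\ne0$. The output of a Nyquist radar would be $\mu=F^Hz$.

We identify $\mathbb C$ with $\mathbb R^2$. Thus $\langle p,q\rangle=\operatorname{Re}(p\bar q)$, and $pq^\top$ is a real $2\times2$ matrix. Matrix norms are Frobenius norms.

A *network* is any measurable map $G(T,z)\in\mathbb C^N$ that depends only on a set $T$ and the samples $z_T$. It predicts the full spectrum, so a recovery algorithm $\hat x$ gives the network $F\hat x$. We fix a bound $B\ge1$, clip each output radially so that $|G_k|\le B$, and write
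$$\mathcal B=\{\max_k|z_k|\le B\}.$$
The network is run at a rate $\delta_*\in(0,\delta)$, which may be arbitrarily close to $\delta$. With $T$ sampled at rate $\delta_*$, its prediction error is
$$v_N=\frac1N\sum_k\mathbb E\,|z_k-G_k(T\setminus k,z)|^2 .$$

Fix $0<h<\ln(\delta/\delta_*)$. For $t\in[0,h]$ let $\delta_t=\delta\mathrm e^{-t}$ and $\kappa_t=1/\delta_t-1$. Put $\kappa=\kappa_0$ and $\kappa_*=1/\delta_*-1$. We write $P_t$ for the law of a set sampled at rate $\delta_t$, and $E_t$ for expectation over that set alone.

To a *state* $(t,S,z)$ we attach $X_l=\mathbf 1\{l\in S\}/\delta_t$ and
$$g_k=\sum_{T\not\ni k}G_k(T,z)\prod_{l\in T}\delta_*X_l\prod_{l\notin T\cup k}(1-\delta_*X_l),\qquad e_k=z_k-g_k. \tag{1}$$
Thus $g_k$ averages the network over subsets of $S\setminus k$ that keep each sample with probability $\delta_*/\delta_t$. It is a multilinear polynomial in $X$ that does not involve $X_k$, and its coefficients do not depend on $t$.

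For the cell $i$ under test, let $f_k=\overline{F_{ki}}$ and $u_k=f_ke_k$. The pseudo-measurement is
$$r=\sum_kf_k(g_k+X_ke_k)=\mu_i+\sum_k(X_k-1)u_k. \tag{2}$$
With $\partial_l=\partial/\partial X_l$, define
$$\Sigma=\kappa_t\sum_kX_ku_ku_k^\top+\kappa_t^2\sum_{k,l}(X_l\partial_lu_k)(X_k\partial_ku_l)^\top,\qquad V=\sigma^2I_2+\Sigma_+, \tag{3}$$
where $\Sigma_+$ is the positive part of the symmetric matrix $\Sigma$. Since $X_l\partial_lu_k=u_k(S)-u_k(S\setminus l)$, both $r$ and $V$ are computable from $z_S$. Unless stated otherwise, they refer to the state $(0,S,z)$.

The false alarm guarantee needs nothing more. For the asymptotic results we fix $\delta,\delta_*,\sigma$, let $N\to\infty$, take $h=(B^2/N)^{1/4}$, and assume:

- **(A1)** $B=o(\sqrt N)$ and $\mathbb P(\mathcal B)\to1$.
- **(A2)** $\mathbb E\|x\|^2/N$ and $v_N$ are bounded.
- **(A3)** Uniformly for $c$ in bounded subsets of $\mathbb C$,
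$$\frac1{N^2}\sum_{i,k}\mathbb E\,|G_k(T\setminus k,z+ca_i)-G_k(T\setminus k,z)|^2\to0 .$$

Condition (A1) excludes scenes in which one frequency carries a fixed share of the energy. Condition (A3) holds if the network has Lipschitz constant $o(\sqrt N)$ in the samples, however it depends on $T$. Every other network acquires (A3) when averaged over an arbitrarily small input dither (Appendix A).

## III. DISTRIBUTION OF THE ERROR TERM

Let the cell under test be $I$, uniform and independent of everything else. Put $\vartheta=(x_I,\mathbf 1\{x_I=0\})$ and $w=r-x_I$.

*Theorem 1.* Under (A1)–(A3), the triples $(\vartheta,V,w)$ are tight. In every subsequential limit in distribution, the conditional law of $w$ given $(\vartheta,V)$ is $\mathcal N(0,V)$, and
$$\mathbb E\operatorname{tr}V\le2\sigma^2+\kappa\limsup_N v_N. \tag{4}$$

*Proof.* Step 1 constructs a biased deletion of samples and proves an exact identity for it. Step 2 uses the fact that this deletion translates $r$, which forces the Gaussian law.

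### A. Step 1: An Exact Identity for Sample Deletion

Fix a cell $i$ and $s\in\mathbb R^2$ with $|s|\le R:=h\sqrt N/(2B\kappa_*)$. Starting from $S_0=S$, delete each $k\in S_t$ at rate
$$1+\beta_k,\qquad \beta_k=\kappa_t\langle s,u_k\rangle/h, \tag{5}$$
evaluated at the current state $(t,S_t,z)$. On $\mathcal B$ we have $|u_k|\le2B/\sqrt N$, so $|\beta_k|\le1$. In the asymptotic setting $R=1/(2\kappa_*h)\to\infty$.

Let $r_t,\Sigma_t$ denote (2) and (3) along the path, and put $\bar r=h^{-1}\int_0^hr_t\,dt$. Let $r',\Sigma',V'$ be the values at the shifted final state $(h,S_h,z-\sigma^2sa_i)$. All of these use only observed samples.

*Lemma 1.* Put $U_t=\langle s,r_t-\mu_i\rangle/h$. For $z\in\mathcal B$, $t\le h$ and $\varphi\ge0$,
$$\mathbb E\Big[\mathrm e^{\int_0^tU}\varphi(S_t)\,\Big|\,z\Big]=E_t\varphi. \tag{6}$$
Moreover, for every fixed scene and every $\varphi\ge0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal B}\,\mathrm e^{\langle s,\bar r-x_i\rangle-\sigma^2|s|^2/2}\varphi(S_h,z-\sigma^2sa_i)\Big]\le\mathbb E\,\varphi(S^\circ,z), \tag{7}$$
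where $S^\circ\sim P_h$ is independent of $z$.

*Proof.* The weights $\nu_t(A)=\mathbb E[\mathrm e^{\int_0^tU}\mathbf 1\{S_t=A\}\mid z]$ are the unique solution, with $\nu_0=P_0$, of the finite linear system
$$\dot\nu_t(A)=\sum_{k\notin A}(1+\beta_k)\nu_t(A\cup k)-\sum_{k\in A}(1+\beta_k)\nu_t(A)+U\nu_t(A).$$
Every coefficient may be evaluated at $(t,A,z)$, because $\beta_k$ does not depend on whether $k$ is present.

Substitute $P_t$ and use $P_t(A\cup k)=P_t(A)/\kappa_t$. The right side, divided by $P_t(A)$, becomes
$$\frac{N-|A|}{\kappa_t}-|A|+\frac1h\Big\langle s,\sum_{k\notin A}u_k-\kappa_t\sum_{k\in A}u_k\Big\rangle+U .$$
The last two terms cancel by (2). The first two equal $\dot P_t(A)/P_t(A)$. Hence $\nu_t=P_t$, which is (6).

Since $\int_0^hU=\langle s,\bar r-\mu_i\rangle$, (6) bounds the left side of (7) by
$$\mathbb E\Big[\mathrm e^{\langle s,\mu_i-x_i\rangle-\sigma^2|s|^2/2}\varphi(S^\circ,z-\sigma^2sa_i)\Big].$$
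The variable $\mu_i-x_i$ is $\mathcal N(0,\sigma^2I_2)$ and independent of the other entries of $\mu$. The exponential factor moves its mean to $\sigma^2s$, and the shift of $z$ moves it back. This gives (7). □

### B. Step 2: From the Identity to Gaussianity

The next lemma is proved in Appendix B.

*Lemma 2.* Assume (A1)–(A3), take $i=I$, and fix $s$. Then $r-\mu_I$ and $\Sigma$ are tight, and up to errors that tend to zero in probability,
$$\bar r=r-\tfrac12\Sigma s,\qquad r'=r-(\Sigma+\sigma^2I_2)s,\qquad \Sigma_h=\Sigma'=\Sigma. \tag{8}$$

Tightness in Theorem 1 follows from this lemma and (A2). Pass to a subsequence on which $(\vartheta,\Sigma,r-\mu_I,w)$ converges in law to $(\vartheta,\Sigma,w_0,w)$. For $s=0$ we have $S_h\sim P_h$. Hence (8) shows that the statistics at the state $(h,S^\circ,z)$ have the same limit.

For bounded continuous $\varphi\ge0$, (6), (8) and Fatou's lemma give
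$$\mathbb E\big[\mathrm e^{\langle s,w_0\rangle-s^\top\Sigma s/2}\varphi(\Sigma)\big]\le\mathbb E\varphi(\Sigma)$$
in the limit. Averaging over $\pm s$ and using $\cosh\ge1$ shows that $s^\top\Sigma s\ge0$ almost surely. So every limit of $\Sigma$ is positive semidefinite, and
$$V-\sigma^2I_2-\Sigma\to0\quad\text{in probability}. \tag{9}$$

In the same way (7), applied conditionally on $(x,I)$, gives
$$\mathbb E\big[\mathrm e^{\langle s,w\rangle-s^\top Vs/2}\varphi(\vartheta,V,w-Vs)\big]\le\mathbb E\varphi(\vartheta,V,w).$$
Choose $\varphi=\mathrm e^{w^\top V^{-1}w/2}\chi(\vartheta,V,V^{-1}w)$, with $\chi\ge0$ continuous and compactly supported. Then
$$\mathbb E\big[\mathrm e^{w^\top V^{-1}w/2}\chi(\vartheta,V,V^{-1}w-s)\big]\le\mathbb E\big[\mathrm e^{w^\top V^{-1}w/2}\chi(\vartheta,V,V^{-1}w)\big].$$
Applying this with $-s$ to a translate of $\chi$ gives equality.

The law of $(\vartheta,V,V^{-1}w)$, weighted by $\mathrm e^{w^\top V^{-1}w/2}$, is therefore a locally finite measure invariant under translations of its last coordinate. Such a measure is a product with Lebesgue measure. So the conditional density of $w$ is proportional to $\mathrm e^{-w^\top V^{-1}w/2}$.

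It remains to prove (4). Averaging over cells gives
$$\operatorname{avg}_i f_k\bar f_l=\mathbf 1\{k=l\}/N. \tag{10}$$
Since $\operatorname{tr}(pq^\top)=\operatorname{Re}(p\bar q)$ and $\partial_ku_k=0$, it follows that
$$\operatorname{avg}_i\operatorname{tr}\Sigma=\kappa\hat v,\qquad \hat v=\frac1N\sum_kX_k|e_k|^2. \tag{11}$$
Jensen's inequality and the independence of $X_k$ and $e_k$ give $\mathbb E\hat v\le v_N$.

By Appendix A, $\|\Sigma\|\le C\|\Phi\|^2$ for a tight vector $\Phi$ that does not depend on the cell. On the event $\{\|\Phi\|\le K\}$ the matrix $\Sigma$ is bounded, so (9) and (11) give
$$\mathbb E[\operatorname{tr}\Sigma_+;\ \|\Phi\|\le K]\le\kappa v_N+o(1).$$
Letting $N\to\infty$ and then $K\to\infty$ proves (4) and *Theorem 1*. □

The second sum in (3) has zero trace on average over cells, but it need not vanish in a given cell. For example, dependence between adjacent frequencies contributes terms that vary with $\mathrm e^{2\pi ji/N}$, where $j$ is the imaginary unit. We therefore use a separate covariance for each cell.

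## IV. PROPOSAL AND ANALYSIS OF SDRD

Theorem 1 suggests comparing $Q=\frac12r^\top V^{-1}r$ with $\ln(1/\alpha)$. We call this the *ideal Gaussian detector*. It has no finite-sample guarantee. SDRD obtains one by running a single deletion path and checking that the statistic moves as (8) predicts.

### A. SDRD Algorithm

---
**Algorithm 1** Sample Deletion Radar Detector

**Require:** $S$, $y$, cell $i$, level $\alpha\in(0,1)$, tolerance $\eta\in(0,1)$.

1. If some $|y_k|>B$, return no detection. Otherwise compute $r$ and $V$.
2. Draw $\gamma\sim\mathcal N(0,I_2)$ and put $s=V^{-1}r+V^{-1/2}\gamma$. If $|s|>R$, return no detection.
3. Run the deletion process (5) to obtain $\bar r$, $r'$ and $V'$.
4. Compute
$$Q'=\tfrac12(r'+V's)^\top V'^{-1}(r'+V's),$$
$$\ln\Lambda=\langle s,\bar r\rangle-\tfrac12\sigma^2|s|^2+\tfrac12|\gamma|^2-Q'+\tfrac12\ln\frac{\det V'}{\det V}.$$
5. Declare a target if $\Lambda\ge1-\eta$ and $Q'\ge q:=\ln\frac1{(1-\eta)\alpha}$.

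---

### B. Analysis of SDRD

Let $\mathcal D$ be the event that SDRD declares a target.

*Theorem 2.* For every $N$, every network, every cell $i$, every scene with $x_i=0$ and every $\alpha$,
$$\mathbb P(\mathcal D\cap\mathcal B)\le\alpha .$$
In particular, if $\|Fx\|_\infty\le B-\sigma\sqrt{2\ln(N/\epsilon)}$, the false alarm probability is at most $\alpha+\epsilon$.

*Proof.* Set $\Lambda=0$ when the algorithm stops early. Given the data, $s$ has density $(2\pi)^{-1}\sqrt{\det V}\,\mathrm e^{-|\gamma|^2/2}$. Multiplying this density by $\Lambda\mathbf 1\{Q'\ge q\}$ gives
$$\mathrm e^{\langle s,\bar r\rangle-\sigma^2|s|^2/2}\,\varphi_s(S_h,z-\sigma^2sa_i).$$
Here, for a state at time $h$ with statistics $(r^\circ,V^\circ)$,
$$\varphi_s=\frac{\sqrt{\det V^\circ}}{2\pi}\,\mathrm e^{-|\zeta|^2/2}\,\mathbf 1\{|\zeta|^2\ge2q\},\qquad \zeta=(V^\circ)^{-1/2}r^\circ+(V^\circ)^{1/2}s .$$
For every fixed state, the change of variables $s\mapsto\zeta$ gives $\int_{\mathbb R^2}\varphi_s\,ds=\mathrm e^{-q}$.

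Apply (7) for each $|s|\le R$ and integrate over $s$:
$$\mathbb E\big[\mathbf 1_{\mathcal B}\,\Lambda\,\mathbf 1\{Q'\ge q\}\big]\le\mathbb E\int\varphi_s(S^\circ,z)\,ds=(1-\eta)\alpha .$$
Since $\Lambda\ge1-\eta$ on $\mathcal D$, the first claim follows. The second follows from $\mathbb P(|n_k|>b)=\mathrm e^{-b^2/2\sigma^2}$ and a union bound. □

Let $\mathcal Q_1(a,b)=\mathbb P(|a+\gamma|\ge b)$ denote the Marcum function.

*Theorem 3.* Assume (A1)–(A3), take $i=I$, and fix $\alpha$ and $\eta$. Then $\Lambda\to1$ and $Q'-Q\to0$ in probability. The events $\mathcal D$ and $\{Q\ge q\}$ differ with probability $o(1)$, and
$$\mathbb P(\mathcal D,\ x_I=0)=(1-\eta)\alpha\,\mathbb P(x_I=0)+o(1),$$
$$\mathbb P(\mathcal D,\ x_I\ne0)=\mathbb E\Big[\mathcal Q_1\Big(\sqrt{x_I^\top V^{-1}x_I},\sqrt{2q}\Big);\ x_I\ne0\Big]+o(1).$$

*Proof.* First fix $s$ and put $\gamma=V^{1/2}s-V^{-1/2}r$. By (8) and (9), $V'-V\to0$ and $r'+V's-r\to0$, so $Q'-Q\to0$. Also $\frac12|\gamma|^2=\frac12s^\top Vs-\langle s,r\rangle+Q$. Hence
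$$\ln\Lambda=\langle s,r\rangle-\tfrac12s^\top Vs+\tfrac12|\gamma|^2-Q+o_P(1)=o_P(1).$$

Now let $s$ be drawn as in the algorithm. By tightness, the event $\{|s|\le K,\ \det V\le K^2\}$ has probability close to one for large $K$. On that event the conditional density of $s$ is at most $K/2\pi$. Dominated convergence over the disc $|s|\le K$ transfers both limits to the random $s$.

By Theorem 1, in every limit $2Q$ is conditionally noncentral $\chi^2_2$ with parameter $x_I^\top V^{-1}x_I$. This law has no atoms, which gives the remaining statements. □

Since $\eta$ is arbitrary, SDRD has the operating characteristic of the ideal Gaussian detector. Four remarks extend the scope of the two theorems.

*Remark 1 (unknown noise power).* Suppose SDRD uses a value $\bar\sigma\ge\sigma$. The proof of Theorem 2 works conditionally on $(\mu_l)_{l\ne i}$. The true density of $\mu_i$ is at most $\bar\sigma^2/\sigma^2$ times the assumed one, so the bound becomes $\alpha\bar\sigma^2/\sigma^2$.

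Sending $J+1$ extra pulses at one frequency gives $J$ independent noise-only contrasts, and thus an unbiased estimate $\hat\sigma^2$. Take $\bar\sigma^2=(1+\varepsilon)\hat\sigma^2$ with $\varepsilon\le1$. A Chernoff bound for $\mathbb P(\bar\sigma<\sigma)$ gives, for every $\sigma$,
$$\mathbb P(\mathcal D\cap\mathcal B)\le(1+\varepsilon)\alpha+\mathrm e^{-J\varepsilon^2/8}.$$
Theorem 3 is unchanged if $\varepsilon\to0$ and $J\varepsilon^2\to\infty$, because Appendix B allows any bounded shift of $z$. So $J=o(N)$ suffices.

*Remark 2 (a fixed number of frequencies).* Given a uniform set of $M$ frequencies, draw $M'\sim\operatorname{Bin}(N,\delta)$. Keep $M'$ of the frequencies at random, and return no detection if $M'>M$. Theorem 2 remains valid. So does Theorem 3 when $\delta<\liminf M/N$.

*Remark 3 (an isolated target).* Add a target of fixed amplitude $\theta$ to cell $I$. This multiplies the law of the data by a likelihood ratio with second moment $\mathrm e^{|\theta|^2/\sigma^2}$. Thus (A1) and Lemma 2 persist, and Theorems 1 and 3 hold with $x_I+\theta$ in place of $x_I$, apart from the bound (4), which we state only for the original scene.

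*Remark 4 (implementation).* Theorem 2 uses only that $g_k$ is bounded by $B$ and computed from $S\setminus k$. It therefore also holds for the raw network, or for a Monte Carlo version of (1) with a seed fixed in advance. The asymptotic theorems are stated for the exact average.

At finite $N$, a very strong target can make the checks in steps 2 and 5 fail. If $R\ge1$, (7) shows that the average of $\mathbf 1_{\mathcal B}\mathrm e^{\langle s,\bar r\rangle-\sigma^2/2}$ over $s\in\{\pm1,\pm j\}$ has null mean at most one. A small share of $\alpha$ can be spent on declaring a target when this average is large.

## V. PERFORMANCE RESULTS

### A. SDRD Based on VAMP-DU

We now take the scene model simulated in [1]. The entries of $x$ are i.i.d. with a fixed bounded law that is invariant under multiplication by $j$ and is not concentrated at zero.

Let $G$ be $F\hat x(T,z)$ clipped at $B=N^{1/5}$. Assume that $\hat x$ is Lipschitz in $z$, uniformly in $N$ and $T$. Assume also that it commutes with multiplication by $j$ and with cyclic shifts of $\mu$.

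*Theorem 4.* Suppose that $\frac1{(1-\delta_*)N}\sum_{k\notin T}|z_k-(F\hat x)_k|^2\to v$ in probability, for a constant $v$. Then
$$\liminf_N\mathbb P(\mathcal D\mid x_I\ne0)\ge\mathbb E\Big[\mathcal Q_1\Big(\frac{|x_1|}{\sqrt{\sigma^2+\kappa v/2}},\sqrt{2q}\Big)\,\Big|\,x_1\ne0\Big]. \tag{12}$$

*Proof.* The scene has mean zero, so sub-Gaussian tail bounds give (A1). Commutation with $j$ gives $\hat x(T,0)=0$, and the Lipschitz property then gives (A2) and (A3). By Theorem 3 and the monotonicity of $\mathcal Q_1$, it suffices to show that
$$\Sigma-\tfrac12\kappa\hat vI_2\to0,\qquad (\hat v-v)_+\to0\qquad\text{in probability}. \tag{13}$$

Fix $S$. A cyclic shift of $\mu$ permutes the matrices $\Sigma$ of the different cells. Multiplication by $j$ conjugates each of them by a quarter turn. Both operations preserve the law of $\mu$. So $\mathbb E[\Sigma\mid S]$ is the same multiple of $I_2$ in every cell.

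We next show that $\Sigma$ concentrates. Apply (16) of Appendix A to the difference of the network outputs for two inputs. This gives $\|\Phi(\mu)-\Phi(\tilde\mu)\|\le C\|\mu-\tilde\mu\|/\sqrt N$, and so
$$\|\Sigma(\mu)-\Sigma(\tilde\mu)\|\le C\|\mu-\tilde\mu\|(\|\mu\|+\|\tilde\mu\|)/N .$$
For large $C$, the set $\mathcal G=\{\sum_l|\mu_l|^4\le CN\}$ has probability tending to one. Two points of $\mathcal G$ that differ in at most $N^{2/3}$ entries satisfy $\|\mu-\tilde\mu\|^2=O(N^{5/6})$. Their matrices therefore differ by $o(1)$.

Fix an entry of $\Sigma$, and consider the two parts of $\mathcal G$ on which it is at most, and at least, its median. Each has probability at least $1/3$ for large $N$. By the bounded differences inequality for Hamming distance, $\mu$ is within $N^{2/3}$ entries of both parts with probability tending to one.

So $\Sigma$ concentrates, uniformly in $S$ and $i$. It does so in $L^1$, because $\|\Sigma\|\le C\|\mu\|^2/N$ is bounded in $L^2$. Together with (11), this proves the first part of (13).

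For the second part, let $T$ keep each element of $S$ with probability $\delta_*/\delta$. Jensen's inequality in (1) gives $\hat v\le\mathbb E[Y\mid S,z]$, where
$$Y=\frac1{(\delta-\delta_*)N}\sum_{k\in S\setminus T}|z_k-G_k(T,z)|^2 .$$
Given $(T,z)$, each $k\notin T$ lies in $S$ independently with probability $(\delta-\delta_*)/(1-\delta_*)$. On $\mathcal B$, the conditional variance of $Y$ is $O(B^4/N)=o(1)$.

Clipping can only reduce errors on $\mathcal B$. So the conditional mean of $Y$ is at most the quantity assumed to converge to $v$, which is uniformly integrable. Hence $\mathbb E[\mathbf 1_{\mathcal B}(Y-v)_+]\to0$. Jensen's inequality gives the same for $\hat v$. □

For a partial Fourier matrix $A$ of rate $\delta_*$, a VAMP-DU layer with its scalar coefficients frozen after training is
$$r_2=r_1+\delta_*^{-1}A^H(y-Ar_1),\qquad r_1\leftarrow\frac{\operatorname{soft}_\lambda(r_2)-br_2}{1-b}.$$
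The iteration starts from $r_1=0$, and the soft threshold acts on real and imaginary parts. The input $r_1$ of the last layer satisfies our Lipschitz and symmetry assumptions on $\hat x$.

The state evolution of [1] assigns that input an error variance $\tau_1$ per real component. It predicts $v=2(\sigma^2+\tau_1)$, and for $r_2$ it predicts the error variance
$$\sigma^2/\delta_*+\kappa_*\tau_1=\sigma^2+\kappa_*v/2 .$$
Since $\kappa<\kappa_*$, this exceeds the variance in (12).

Thus, wherever that prediction is correct, SDRD matches or exceeds the detection probability of PCRD at rate $\delta_*$ and level $(1-\eta)\alpha$, even if PCRD is given the true variance. Where the prediction fails, Theorem 2 still controls false alarms.

### B. Necessity of the Peak Condition

Combs are the classical obstruction to Fourier recovery [21], and spectrally concentrated errors also defeat Fourier holdout checks [22]. They show that $o(\sqrt N)$ in (A1) cannot be replaced by any constant multiple of $\sqrt N$.

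*Proposition 1.* Fix $b>0$ and an integer $L\ge1$, put $p=(1-\delta)^L$, and let $N\to\infty$ through multiples of $L$. Suppose a detector has false alarm probability at most $p^2$ in cell $i$ for all scenes with $x_i=0$, $\|x\|^2\le b^2LN$ and $\|Fx\|_\infty\le b\sqrt N$. Then it detects a lone target of amplitude $bL$ with probability at most $p+o(1)$.

For comparison, the matched filter at this level detects the lone target with limiting probability $\mathcal Q_1\big(bL\sqrt\delta/\sigma,\,2\sqrt{\ln(1/p)}\big)$. This tends to one as $L$ grows, while $p$ tends to zero.

*Proof.* Take $i=0$. For $0\le c<N/L$, subtract from the lone target the comb with entries $bL\,\mathrm e^{2\pi jcl/N}$ at the multiples $l$ of $L$. The resulting scene vanishes at $0$ and satisfies both bounds.

Its spectrum differs from that of the lone target only at the $L$ frequencies congruent to $c$ modulo $N/L$. If $S$ misses this class, the two scenes give identical data.

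Let $Y$ be the fraction of classes missed. It has mean $p$ and variance at most $L/N$. Averaging over $c$, with expectations taken under the lone target, gives
$$p^2\ge\mathbb E[Y\mathbf 1\{\text{declare}\}]\ge p\,\mathbb P(\text{declare})-\sqrt{L/N}.\qquad\square$$

## VI. CONCLUSION

Random frequency selection is enough to give a CS radar finite-sample false alarm control with any recovery network, under a sharp condition on the spectral peak. The control costs no detection probability asymptotically, and the network can be trained simply to predict unobserved frequencies.

The false alarm probability includes the draw of the frequencies, which must be independent of the scene. The detection results are asymptotic at a fixed level and concern a typical cell. They measure loss relative to the chosen network and do not assert that this network is optimal. We have not evaluated SDRD numerically or optimized its computational cost.

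## APPENDIX A

We collect moment bounds. Constants $C$ do not depend on $N$, $i$, $z$ or $t$, and $N$ is large enough that $\delta_h$ is bounded away from $\delta_*$. For a function of the set at time $t$, put $\partial_l\varphi=\delta_t[\varphi(S\cup l)-\varphi(S\setminus l)]$. For multilinear polynomials this is the partial derivative.

*A variance inequality.* Under $P_t$, the $X_l$ are independent with mean $1$ and variance $\kappa_t$. If each vector $b_k$ does not depend on $X_k$, then
$$E_t\Big\|\sum_k(X_k-1)b_k\Big\|^2\le\kappa_t\sum_kE_t\|b_k\|^2+\kappa_t^2\sum_{k,l}E_t\|\partial_lb_k\|^2. \tag{14}$$
Indeed, the cross term for $k\ne l$ equals $\kappa_t^2E_t\langle\partial_lb_k,\partial_kb_l\rangle$, and the Cauchy–Schwarz inequality applies.

*Smoothing in the mean.* Expand $e_k=\sum_A\hat e_k(A)\prod_{l\in A}(X_l-1)$. At $X=\mathbf 1_T/\delta_*$ this polynomial equals $z_k-G_k(T\setminus k,z)$. Therefore
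$$v(z):=\frac1N\sum_{k,A}|\hat e_k(A)|^2\kappa_*^{|A|}\quad\text{satisfies}\quad\mathbb Ev(z)=v_N .$$
The second moments of the derivatives of $e_k$ of order $d$ sum to at most $\sum_A|A|^d\kappa_t^{|A|-d}|\hat e_k(A)|^2$. Since $\kappa_t/\kappa_*$ is bounded away from one,
$$\frac1N\sum_kE_t\Big[|e_k|^2+\sum_l|\partial_le_k|^2+\sum_{l,m}|\partial_m\partial_le_k|^2\Big]\le Cv(z). \tag{15}$$

*Pointwise smoothing.* Let $\bar H(S)=\mathbb E[H(T)\mid S]$, where $T$ keeps each element of $S$ with probability $p=\delta_*/\delta_t$. For $l\in S$,
$$\partial_l\bar H=\frac{\delta_*}{p(1-p)}\,\mathbb E\big[H(T)(\mathbf 1\{l\in T\}-p)\mid S\big].$$
Bessel's inequality gives, for every $S$,
$$|\bar H|^2+\sum_{l\in S}|\partial_l\bar H|^2\le C\,\mathbb E[|H(T)|^2\mid S]. \tag{16}$$
In particular, $\sum_{l\in S}|\partial_le_k|^2\le CB^2$. When summing over $k$ we also use $\mathbb E[|H(T\setminus k)|^2\mid S]\le\mathbb E[|H(T)|^2\mid S]/(1-p)$.

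*The vector $\Phi$.* Define
$$\Phi=N^{-1/2}\big((e_k)_k,\ (X_ke_k)_k,\ (X_l\partial_le_k)_{k,l}\big).$$
It is multilinear in $X$ and does not depend on the cell. Each sum in (3) is a real bilinear form in $(\Phi,\Phi)$ of norm at most one. From (2),
$$\partial_lr=u_l+\sum_k(X_k-1)\partial_lu_k. \tag{17}$$
So (14) and (15) give, for every cell,
$$E_t\Big[\|\Phi\|^2+\sum_l\|\partial_l\Phi\|^2+|r-\mu_i|^2+\sum_l|\partial_lr|^2\Big]\le Cv(z). \tag{18}$$

*Dither.* Let $G^\varepsilon(T,z)=\mathbb EG(T,z+\varepsilon n')$, with independent $n'_k\sim\mathcal{CN}(0,2)$. Shifting $z$ by $ca_i$ multiplies the integrand by a likelihood ratio that depends only on $a_i^Hn'$. These ratios are independent over $i$, with mean one and variance $\mathrm e^{|c|^2/\varepsilon^2}-1$. Bessel's inequality gives
$$\sum_i|G^\varepsilon_k(T,z+ca_i)-G^\varepsilon_k(T,z)|^2\le B^2(\mathrm e^{|c|^2/\varepsilon^2}-1).$$
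Hence (A3) for $G^\varepsilon$ follows from (A1). By Jensen's inequality, the prediction error of $G^\varepsilon$ is at most that of $G$ run on the dithered samples.

## APPENDIX B

We prove *Lemma 2*. Tightness follows from (18). We work on $\mathcal B$, and constants may now depend on $s$.

*1) Evolution along the path.* Between deletions, $\dot X_l=X_l$. Deleting $l$ changes a multilinear polynomial $\Psi$ by $-X_l\partial_l\Psi$. Hence
$$\Psi_t=\Psi_0-\int_0^t\sum_l\beta_lX_l\partial_l\Psi\,dt'+M^\Psi_t, \tag{19}$$
where $M^\Psi$ is a martingale whose predictable quadratic variation grows at rate at most $C\sum_l\|\partial_l\Psi\|^2$. For $\Psi=r$, the integrand is $\Gamma s/h$, with
$$\Gamma=\kappa_t\sum_lX_l(\partial_lr)u_l^\top .$$

*2) $\Gamma$ is close to $\Sigma$.* We claim that for $z\in\mathcal B$,
$$\operatorname{avg}_iE_t\|\Gamma-\Sigma\|^2\le CB^2v(z)/N. \tag{20}$$
Insert (17) into $\Gamma$. Write $u_l=u_l(S\setminus k)+X_k\partial_ku_l$ and use $(X_k-1)X_k=\kappa_tX_k$. This gives
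$$\Gamma-\Sigma=\kappa_t\sum_k(X_k-1)b_k,\qquad b_k=\sum_l(X_l\partial_lu_k)\,u_l(S\setminus k)^\top,$$
and $b_k$ does not depend on $X_k$.

Put $A_{kl}=X_l\partial_le_k$ and $D_{kl}=e_l(S\setminus k)$. Neither depends on the cell. The entries of $b_k$ are fixed linear combinations of the real and imaginary parts of
$$f_k\sum_lf_lA_{kl}D_{kl}\qquad\text{and}\qquad f_k\sum_l\bar f_lA_{kl}\bar D_{kl}.$$
By (14) and (10), the left side of (20) is at most
$$\frac C{N^2}\sum_{k,l}E_t\Big[|A_{kl}D_{kl}|^2+\sum_m|\partial_m(A_{kl}D_{kl})|^2\Big],$$
plus the same expression with $\bar D_{kl}$.

Now $|D_{kl}|\le2B$, and
$$\partial_m(AD)=(\partial_mA)\,D(S\setminus m)+A(S\cup m)\,\partial_mD .$$
Because $\partial_mD$ does not depend on $X_m$, (16) at the set $S\setminus k$ gives
$$\sum_mE_t|A(S\cup m)\,\partial_mD|^2=\delta_t^{-1}E_t\Big[|A|^2\sum_{m\in S}|\partial_mD|^2\Big]\le CB^2E_t|A|^2 .$$
Finally, (18) gives $\sum_{k,l}E_t[|A_{kl}|^2+\sum_m|\partial_mA_{kl}|^2]\le CNv(z)$. This proves (20).

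*3) Control up to a stopping time.* Fix $K$, and let $\tau=h\wedge\inf\{t:\int_0^t|U|\ge K\}$. By (6), for every cell, every $z\in\mathcal B$ and every $\varphi\ge0$,
$$\mathbb E[\mathbf 1\{t\le\tau\}\varphi(S_t)\mid z]\le\mathrm e^KE_t\varphi. \tag{21}$$
The law of the path depends on the cell, but $P_t$ does not. We therefore apply (21) first and average over cells afterwards.

At any fixed state, (10) and $|e_l|\le2B$ give
$$\operatorname{avg}_i\Big\|\sum_l\beta_lX_l\partial_l\Phi\Big\|^2\le\frac{CB^2}{h^2N}\sum_l\|\partial_l\Phi\|^2 .$$
Combine this with (18)–(21), Doob's inequality, and the Cauchy–Schwarz inequality in time. With $i=I$ and expectations restricted to $\mathcal B$, we obtain
$$\mathbb E\Big[\sup_{t\le\tau}\|\Phi_t-\Phi_0\|^2+\sup_{t\le\tau}|M^r_t|^2+\frac1h\int_0^\tau\|\Gamma_t-\Sigma_t\|^2dt\Big]\le C\mathrm e^K\Big(h+\frac{B^2}N\Big)v_N\to0 .$$
Since $\Sigma_t$ is quadratic in $\Phi_t$ and $\kappa_t=\kappa+O(h)$, it follows that
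$$\sup_{t\le\tau}\|\Sigma_t-\Sigma\|\to0,\qquad\sup_{t\le\tau}\Big|r_t-r+\frac th\Sigma s\Big|\to0\qquad\text{in probability}. \tag{22}$$

*4) Removing the stopping time.* On $\{\tau<h\}$, (22) gives
$$K=\int_0^\tau|U|\le|s|\big(|r-\mu_I|+\|\Sigma\||s|\big)+o_P(1).$$
By (18) and Markov's inequality, $\limsup_N\mathbb P(\tau<h)\le C/K$. Letting $K\to\infty$ extends (22) to all of $[0,h]$. This proves the claims about $\bar r$ and $\Sigma_h$, and shows that $r_h=r-\Sigma s+o_P(1)$.

*5) The final shift.* Let $c$ be bounded, and put $d_k=e_k(z+ca_I)-e_k(z)$. This is a multilinear polynomial that does not involve $X_k$. It satisfies (15) with $v(z)$ replaced by
$$v_d=\frac1N\sum_k\mathbb E_T\big|cF_{kI}-G_k(T\setminus k,z+ca_I)+G_k(T\setminus k,z)\big|^2,$$
and $\mathbb Ev_d\to0$ by (A3).

The shift changes $r$ by $c+\sum_k(X_k-1)f_kd_k$. It changes $\Phi$ by the same vector built from $d$ in place of $e$. By (14) and (15), the sum over $k$ and the change in $\Phi$ both have second moment at most $Cv_d$ under $P_h$. By (21) at $t=h$ and part 4), they also tend to zero in probability at $S_h$.

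Taking $c=-\sigma^2s$ gives $r'=r_h-\sigma^2s+o_P(1)$ and $\Sigma'=\Sigma_h+o_P(1)$. This proves (8). □
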